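# The Grassmann–Rayleigh Quotient Iteration Can Fail from Most Nearby Subspaces in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grassmann–Rayleigh quotient iteration (GRQI) converges cubically to a spectrally separated $p$-dimensional invariant subspace of a symmetric $n\times n$ matrix from all sufficiently close starts. Clustered eigenvalues are known to create some bad starts nearby. We show that nearly all starts can be bad, even extremely accurate ones. For $(\frac12+\eta)n\le p\le(1-\eta)n$, with $\eta>0$ fixed and $n$ large, we construct a matrix of norm one whose target subspace has a gap arbitrarily close to one and the following property. In every ball about the target of radius at least $\varrho=\exp(-cn/\log^3n)$, where $c=c(\eta)>0$, the basin of attraction occupies at most a fraction $\varrho$ of the volume. A stretched exponential bound holds up to $p=n-1$. For large $p\le n/2$, we prove one-step amplification bounds for randomly oriented errors of rank at most $(1-\eta)p$. The results concern exact arithmetic and strongly graded eigenvalue clusters.

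**Key words.** Rayleigh quotient iteration, invariant subspace, Grassmann manifold, basin of attraction, random matrices

**AMS subject classifications.** 65F15, 60B20

## 1. Introduction.

The Rayleigh quotient iteration for a symmetric matrix $A$ converges cubically, and it finds an eigenvector from almost every start [12, 5]. When eigenvalues are clustered, the well-conditioned object is the invariant subspace of the whole cluster. Smit [14] and Absil, Mahony, Sepulchre, and Van Dooren [1] extended the iteration to subspaces as follows.

ALGORITHM 1.1 (GRQI). *Given a $p$-dimensional subspace $\mathcal X$ of $\mathbb R^n$ with orthonormal basis $X$:*

1. *Solve for $Z\in\mathbb R^{n\times p}$ in*
$$AZ-Z\,X^TAX=X.\tag{1.1}$$
2. *Take the column space of $Z$ as the next iterate $\mathcal X_+$.*

The iteration converges locally and cubically to any invariant subspace $\mathcal V$ that shares no eigenvalue with its complement [1, Theorem 5.1]. The size of the neighborhood is a more delicate matter. Example 5.5 of [1] exhibits a $3\times3$ matrix and a start close to a well-separated $\mathcal V$ that is thrown far away, because two eigenvalues inside $\mathcal V$ are close to each other. The basins of attraction are studied further in [2].

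In that example, the start lies next to a hypersurface on which a certain determinant vanishes. One may therefore hope that such failures are rare, and that a random start converges once its error is polynomially small in the dimension and the relative gap, whatever the spacing inside the cluster.

We show that this is false. Our matrices have $p$ simple eigenvalues near $0$, and all other eigenvalues equal $1$. We consider randomly oriented errors of rank $q\le\min\{n-p,(1-\eta)p\}$, where $\eta>0$ is fixed and $p$ is large. Their nonzero singular values may range over any compact subinterval of $(0,\infty)$ fixed in advance. With overwhelming probability, one step turns an error of size $e$ into an error of size at least
$$e^3\,\exp\Big(c\,\frac{q+p^{1/6}}{\log^3p}\Big).$$
When $p\ge(\frac12+\eta)n$, the rank $q=n-p$ is that of a generic error. The basin of attraction then has negligible volume in every ball of radius at least $\exp(-c(n-p+n^{1/6})/\log^3n)$. A weaker effect needs no tuning of the spectrum. For $p=3n/4$ and a geometric sequence of eigenvalues with sufficiently small ratio, the radius is $\exp(-c\sqrt n)$.

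Section 2 fixes coordinates and introduces the matrices. Section 3 reduces one GRQI step to a recursion over the scales of the spectrum. Section 4 analyzes this recursion for a random start and treats the geometric spectrum. The main results are stated and proved in section 5. Section 6 compares them with earlier work and with Newton's method, and section 7 concludes.

## 2. Local Coordinates and Graded Matrices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathrm{St}(q,p)$ for the set of $p\times q$ matrices with orthonormal columns. All our examples have the form
$$A=\operatorname{diag}(\Lambda,I_{n-p}),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\tag{2.1}$$
with distinct $\lambda_j\in(0,\frac1{10}]$. The target $\mathcal V$ is the span of the first $p$ coordinate vectors.

Let $\tau(\mathcal X)\in[0,\infty]$ be the tangent of the largest canonical angle between $\mathcal X$ and $\mathcal V$. If it is finite, then $\mathcal X$ is the column space $\mathcal X(K)$ of $\binom{I_p}{K}$ for a unique $K\in\mathbb R^{(n-p)\times p}$, and $\tau(\mathcal X)=\|K\|$ [1, Theorem 3.1]. We call $K$ the error.

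A step is *defined* if $A$ and $X^TAX$ have no common eigenvalue and $Z$ has rank $p$. In that case $\mathcal X_+$ is spanned by the vectors $(A-\rho_jI)^{-1}x_j$, where $(\rho_j,x_j)$ are the Ritz pairs of $\mathcal X$. The first lemma shows that breakdown of the first step plays no role in our results.

LEMMA 2.1. *For $A$ as in (2.1), the step from $\mathcal X(K)$ is defined for almost every $K$.*

*Proof.* The exceptional $K$ form an algebraic set, so one good $K$ suffices. Take $K=xK_0$, where $K_0$ has no zero column, and let $x\to0$. The Ritz values are the eigenvalues of $(I+K^TK)^{-1}(\Lambda+K^TK)$, namely
$$\rho_j=\lambda_j+x^2(1-\lambda_j)|K_0e_j|^2+O(x^4).$$
They avoid the spectrum of $A$ for small $x\ne0$. With suitable signs, $x_j\to e_j$, and hence $(\lambda_j-\rho_j)(A-\rho_jI)^{-1}x_j\to e_j$. So $Z$ has rank $p$. ∎

The second lemma shows that an iterate thrown far from $\mathcal V$ never returns.

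LEMMA 2.2. *Let $\tau(\mathcal X)\ge3$, and let $(\rho,x)$ be a Ritz pair with largest Ritz value. If $|\rho'-\rho|\le\frac1{10}$ and $\rho'\neq1$, then every $p$-dimensional subspace containing $z=(A-\rho'I)^{-1}x$ has $\tau\ge3$. In particular, $\tau(\mathcal X_+)\ge3$ if the step is defined.*

*Proof.* Some unit vector of $\mathcal X$ has a component of squared length at least $0.9$ in $\mathcal V^\perp$, so $0.9\le\rho\le1$. Normalize $|x|=1$, and split $x=(x',x'')$ and $z=(z',z'')$ along $\mathcal V\oplus\mathcal V^\perp$. From $\rho\le1-0.9|x'|^2$ we get $|x'|/|x''|\le1/\sqrt8$. Therefore
$$\frac{|z'|}{|z''|}\le\frac{|1-\rho'|}{\rho'-0.1}\cdot\frac1{\sqrt8}\le\frac{2}{7\sqrt8}<\frac13.\qquad∎$$

Thus perturbing the shifts at a later singular step, as recommended in [1, section 6.2], does not bring the iterates back.

DEFINITION 2.3. *Let $q\le\min\{p,n-p\}$ and $\varepsilon,\delta\in(0,1)$. The matrix $A$ is $(q,\varepsilon,\delta)$-amplifying if there is a set $\mathcal Q\subset\mathrm{St}(q,p)$ of uniform probability at least $1-\varepsilon$ with the following property. Let $K=P\Sigma Q^T$, where $Q\in\mathcal Q$, $P\in\mathrm{St}(q,n-p)$, and $\Sigma$ is diagonal with nonincreasing entries in $[\delta,1/\delta]$. If the step from $\mathcal X(K)$ is defined, then*
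$$\tau(\mathcal X_+)\ge\varepsilon^{-1}\|K\|^3.\tag{2.2}$$

For such a $K$, the step takes place in the $A$-invariant space $\mathbb R^p\oplus\operatorname{range}P$, on which $A$ acts as $\operatorname{diag}(\Lambda,I_q)$. To verify the definition, we may therefore assume $n=p+q$ and $P=I$. By Lemma 2.1, the same reduction shows that the step is defined for almost every error of rank $q$.

We now specify $\Lambda$. A *pattern* consists of positive integers $s_0\ge q,s_1,\dots,s_N$ with sum $p$, and positive diagonal matrices $D_k$ of order $s_k$ for $1\le k\le N$. We call $k$ the *level* and put $m_k=s_0+\dots+s_k$. A *graded family* with this pattern is a family $A(t)$ of matrices (2.1), for small $t>0$, such that $\Lambda(t)=\operatorname{diag}(\Lambda_0(t),\dots,\Lambda_N(t))$ and
$$t^{-N}\Lambda_0(t)\to0,\qquad t^{-(N+1-k)}\Lambda_k(t)\to D_k\quad(1\le k\le N)\tag{2.3}$$
as $t\to0$. Every pattern has such a family. For an index $j$ in level $k$, take $\lambda_j(t)=t^{N+1-k}(\mu_j+jt)$, where $\mu_j$ is the corresponding entry of $D_k$, and $\mu_j=0$ in level $0$.

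## 3. One GRQI Step on a Graded Spectrum.

### 3.1. Eliminating the Ritz Values.

Let $Y$ be a basis of $\mathcal X^\perp$ and $R(z)=(zI-A)^{-1}$. The secular matrix $Y^TR(z)Y$, familiar from constrained eigenvalue problems (cf. [9]), is singular at the Ritz values. The GRQI equation makes these singularities cancel in the following linear system.

LEMMA 3.1. *Let $Z$ satisfy (1.1), and let $Z^Ty=0$. There is a vector function $\varphi$, holomorphic outside the spectrum of $A$, such that*
$$Y^TR(z)Y\,\varphi(z)=Y^TR(z)^2y.\tag{3.1}$$

*Proof.* With $\hat A=X^TAX$, equation (1.1) reads $X=Z(zI-\hat A)-(zI-A)Z$. Hence $X^TRy=(zI-\hat A)Z^TRy$. The vector
$$w(z)=Ry-(zI-A)XZ^TRy$$
therefore satisfies $X^Tw=0$. So $w=Y\varphi$ with $\varphi=(Y^TY)^{-1}Y^Tw$. Multiplying by $Y^TR$ and using $Y^TX=0$ gives (3.1). ∎

### 3.2. Links between Consecutive Scales.

At the scale of one level, all smaller eigenvalues merge at $0$ and all larger ones move to infinity. This suggests the following notion.

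Let $M$ be positive definite of order $q$, let $G\in\mathbb R^{q\times s}$, and let $D$ be positive diagonal of order $s$. Put $M'=M+GG^T$. A pair $(h,h')$ of vectors in $\mathbb R^q$ is a *link* for $(M,G,D)$ if, for some $f\in\mathbb R^s$,
$$M'h'=Mh+Gf\tag{3.2}$$
and the rational function $\varphi$ defined by
$$\Big[\frac Mz+G(zI-D)^{-1}G^T\Big]\varphi(z)=\frac{Mh}{z^2}+G(zI-D)^{-2}f\tag{3.3}$$
has no poles other than $0$ and the eigenvalues of $D$.

The bracket is asymptotic to $M'/z$ at infinity. Thus $\varphi$ is well defined, and $z\varphi(z)\to h'$. For invertible $B$, the pair $(h,h')$ is a link for $(BMB^T,BG,D)$ if and only if $(B^Th,B^Th')$ is a link for $(M,G,D)$.

We solve these conditions in two cases, beginning with levels made of large groups of equal entries.

LEMMA 3.2. *Let $\mu_1,\dots,\mu_L$ be the distinct entries of $D$, and split $G$ and $f$ accordingly into blocks $G^{(a)}$ and $f^{(a)}$. Suppose that each $W_a=G^{(a)}G^{(a)T}$ is invertible. Put $x_a=W_a^{-1}G^{(a)}f^{(a)}$, and let $\mu_0=0$, $W_0=M$, $x_0=h$. Then every link satisfies*
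$$h'=\sum_{a=0}^Lx_a,\qquad\sum_{b\ne a}\frac{W_bx_a+W_ax_b}{\mu_a-\mu_b}=0\quad(0\le a\le L).\tag{3.4}$$

*Proof.* Equation (3.3) becomes
$$\Big[\sum_a\frac{W_a}{z-\mu_a}\Big]\varphi(z)=\sum_a\frac{W_ax_a}{(z-\mu_a)^2}.$$
Near $\mu_a$ this gives $\varphi=x_a/(z-\mu_a)+O(1)$. Since $\varphi$ has no other poles and vanishes at infinity, $\varphi=\sum_ax_a/(z-\mu_a)$. The first identity follows by letting $z\to\infty$. The second follows by comparing residues at $\mu_a$. ∎

The second case concerns levels with fewer than $q$ entries. Let $G$ have rank $s<q$, write $D=\operatorname{diag}(\mu_1,\dots,\mu_s)$, and set
$$S=G^TM^{-1}G,\qquad J=G^TM'^{-1}G=S(I+S)^{-1},\qquad U=M'^{-1/2}GJ^{-1/2}\in\mathrm{St}(s,q).$$
Define the $s\times s$ matrices $\Theta$ and $T$ by
$$\Theta e_j=(\mu_j^{-1}D-I-S)^{-1}e_j,\qquad T=(I+S)^{1/2}-S^{1/2}(I+\Theta)^{-1}J^{1/2}.\tag{3.5}$$

LEMMA 3.3. *Suppose that the inverses in (3.5) exist. Then every link satisfies*
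$$h=h'+M^{-1}G\,[I-(I+\Theta)^{-1}]\,G^Th'.\tag{3.6}$$
*Moreover, (3.6) implies, with $x=M'^{1/2}h'$,*
$$h^TMh=|x|^2-|U^Tx|^2+|TU^Tx|^2.\tag{3.7}$$

*Proof.* By (3.3), $\varphi=h/z+M^{-1}G\xi$, where
$$\xi=z(zI-D)^{-2}f-z(zI-D)^{-1}G^T\varphi.$$
The poles of $\xi$ lie among $0$ and the $\mu_j$. Substituting $G^T\varphi=G^Th/z+S\xi$ gives
$$[z(I+S)-D]\,\xi=z(zI-D)^{-1}f-G^Th.\tag{3.8}$$
So $\xi$ is regular at $0$ and vanishes at infinity. At an eigenvalue $\mu$ of $D$, with spectral projector $\Pi_\mu$, it has at most a simple pole, with residue $-\Theta\Pi_\mu f$. Hence $\xi=-\Theta(zI-D)^{-1}f$. Letting $z\to\infty$ in (3.8), we obtain
$$G^Th=f+(I+S)\Theta f.$$
Multiplying (3.2) by $G^TM^{-1}$ now gives
$$(I+S)G^Th'=G^Th+Sf=(I+S)(I+\Theta)f.$$
Thus $f=(I+\Theta)^{-1}G^Th'$, and (3.2) becomes (3.6).

Under (3.6), the projector $I-M^{-1}GS^{-1}G^T$ sends $h$ and $h'$ to the same vector $h_\perp$, and $G^Th_\perp=0$. Since $J^{-1}=S^{-1}+I$,
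$$h^TMh=h_\perp^TMh_\perp+|S^{-1/2}G^Th|^2,\qquad|x|^2=h_\perp^TMh_\perp+|J^{-1/2}G^Th'|^2.$$
Here $J^{-1/2}G^Th'=U^Tx$, and (3.6) gives $S^{-1/2}G^Th=TU^Tx$. Subtraction proves (3.7). ∎

### 3.3. The Gain of a Pattern.

Fix a pattern, and let $\Xi=[G_0,\dots,G_N]$ be a $q\times p$ matrix of independent standard Gaussian entries, with $s_k$ columns in $G_k$. Put
$$M_k=\sum_{l\le k}G_lG_l^T.$$
These matrices are almost surely positive definite, because $s_0\ge q$.

Call a sequence $h_0,\dots,h_N$ *admissible* if $h_N=M_N^{-1/2}e_1$ and each $(h_{k-1},h_k)$ is a link for $(M_{k-1},G_k,D_k)$. Write
$$\mathcal E_k=h_k^TM_kh_k,$$
so that $\mathcal E_N=1$. The *gain* $\gamma(\Xi)$ is the infimum of $\mathcal E_0^{1/2}$ over admissible sequences, with $\inf\emptyset=\infty$.

PROPOSITION 3.4. *Suppose that $\mathbb P(\gamma>1/\varepsilon)>1-\varepsilon$. Then, for every graded family with this pattern, every $n\ge p+q$, and every $\delta\in(0,1)$, the matrix $A(t)$ is $(q,\varepsilon,\delta)$-amplifying for all sufficiently small $t$.*

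*Proof.* Assume $n=p+q$ and $P=I$. The matrix $Q=\Xi^TM_N^{-1/2}$ is uniform on $\mathrm{St}(q,p)$. Let $\mathcal Q_t$ be the set of all $Q$ with the property in Definition 2.3 for $A(t)$. It is semialgebraic, hence measurable. By Fatou's lemma, it suffices to show that $\gamma(\Xi)>1/\varepsilon$ implies $Q\in\mathcal Q_t$ for all small $t$.

Suppose otherwise. Then there are $t_i\to0$ and $K_i=\Sigma_iQ^T$ for which the step is defined and gives $\mathcal X(K_i^+)$ with $\|K_i^+\|<\|\Sigma_i\|^3/\varepsilon$. Along a subsequence,
$$\Sigma_i\to\Sigma,\qquad(K_i^+)^Te_1\to f,\qquad|f|\le\|\Sigma\|^3/\varepsilon,$$
and $\Sigma$ is invertible. Split $f$ into blocks $f_0,\dots,f_N$. With $B=\Sigma M_N^{-1/2}$, the limit of $K_i$ has blocks $\hat G_k=BG_k$. Add a level $N+1$ with
$$\hat G_{N+1}=-I_q,\qquad f_{N+1}=-e_1,\qquad D_{N+1}=I_q,$$
and set
$$\hat M_k=\sum_{l\le k}\hat G_l\hat G_l^T,\qquad\hat h_k=\hat M_k^{-1}\sum_{l\le k}\hat G_lf_l.$$

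We claim that $(\hat h_{k-1},\hat h_k)$ is a link for $(\hat M_{k-1},\hat G_k,D_k)$, with vector $f_k$, for $1\le k\le N+1$. Condition (3.2) holds by definition. For the other condition, apply Lemma 3.1 with
$$Y=\binom{K_i^T}{-I_q},\qquad y=\binom{(K_i^+)^Te_1}{-e_1},$$
and call the resulting function $\varphi_i$. Put $a_i=t_i^{N+1-k}$, replace $z$ by $a_iz$ in (3.1), and multiply by $a_i^2$. This gives a linear system for $a_i\varphi_i(a_iz)$. By (2.3), its matrix and right-hand side converge to those of (3.3), locally uniformly away from $0$ and the eigenvalues of $D_k$.

Around any other point, choose a closed disc that avoids these points and on whose boundary the limiting matrix is invertible. For large $i$, the functions $a_i\varphi_i(a_iz)$ are holomorphic on the disc. They converge uniformly on its boundary, and hence on the disc by the maximum principle. Their limit solves (3.3), so the solution of (3.3) has no pole there. This proves the claim.

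At level $N+1$, apply Lemma 3.2 with $W_0=\Sigma^2$, $W_1=I$, and $x_1=e_1$. It gives $\hat h_N=-\Sigma^2e_1$. Since $\Sigma e_1=\|\Sigma\|e_1$, the sequence $h_k=-\|\Sigma\|^{-3}B^T\hat h_k$, $0\le k\le N$, is admissible. For this sequence,
$$\mathcal E_0=\|\Sigma\|^{-6}f_0^TG_0^TM_0^{-1}G_0f_0\le\|\Sigma\|^{-6}|f|^2\le\varepsilon^{-2},$$
because $G_0^TM_0^{-1}G_0$ is an orthogonal projector. This contradicts $\gamma(\Xi)>1/\varepsilon$. ∎

## 4. Random Starting Subspaces.

Let $W_s(d)$ denote the Wishart law of $GG^T$ for a standard Gaussian $s\times d$ matrix $G$. A GOE matrix is a symmetric Gaussian matrix whose upper triangular entries are independent and centered, with variance $2$ on the diagonal and $1$ elsewhere. We use the following published facts.

* **(F1)** For $m\ge q$, all singular values of a standard Gaussian $q\times m$ matrix lie within $\sqrt q+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$ [7, Theorem II.13].
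* **(F2)** If $M\sim W_q(m)$, $m\ge q$, and $G$ is a fixed $q\times s$ matrix of rank $s$, then $(G^TM^{-1}G)^{-1}$ is Wishart with $m-q+s$ degrees of freedom and covariance $(G^TG)^{-1}$ [11, Theorem 3.2.11].
* **(F3)** If $s\to\infty$ and $s^3/d\to0$, the total variation distance between $W_s(d)$ and the law of $dI+\sqrt d\,\Gamma$, with $\Gamma$ a GOE matrix, tends to zero [6, 10].
* **(F4)** For a GOE matrix $\Gamma$ of order $s\to\infty$, the empirical spectral distribution of $\Gamma/\sqrt s$ tends in probability to the semicircle law, and $\mathbb P(\|\Gamma\|\le3\sqrt s)\to1$ [4, Chapter 2].

For a level with $s_k<q$, write $S_k$ and $T_k$ for the matrices of Lemma 3.3 associated with $(M_{k-1},G_k,D_k)$. By (F2),
$$S_k=W^{1/2}\widetilde W^{-1}W^{1/2},\qquad W\sim W_{s_k}(q),\quad\widetilde W\sim W_{s_k}(m_k-q),\tag{4.1}$$
with $W$ and $\widetilde W$ independent. In particular, $S_k$ has a density. The inverses in (3.5) exist outside an algebraic set of matrices $S$. This set is proper, since $S=\sigma I$ gives $\Theta=-I/\sigma$ for all but finitely many $\sigma$. So Lemma 3.3 applies almost surely.

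The next lemma shows that a level makes a definite contribution to the gain when $\|T_k\|$ approaches the order $\sqrt q$.

LEMMA 4.1. *Let $N'\le N$, and suppose that $s_k\le q-3$ for $1\le k\le N'$. Let $h_{N'}$ be an almost surely nonzero measurable function of $M_{N'},G_{N'+1},\dots,G_N$, and define $h_{N'-1},\dots,h_0$ by (3.6). If $\alpha_k\in[0,1]$ and $\mathbb P(\|T_k\|\ge\alpha_k\sqrt q)\ge\frac12$, then*
$$\mathbb E\,\frac{\mathcal E_{N'}}{\mathcal E_0}\le\prod_{k=1}^{N'}\Big(1-\frac{\alpha_k^2}{60}+\frac{s_k}{q-s_k-2}\Big).\tag{4.2}$$

*Proof.* Let $\mathcal F_k$ be the $\sigma$-field generated by $M_k,G_{k+1},\dots,G_N$. Then $\mathcal F_k\subset\mathcal F_{k-1}$, and $h_k$ is $\mathcal F_k$-measurable.

By Gaussian rotational invariance, the polar factor $M_k^{-1/2}[G_0,\dots,G_k]$ is independent of $\mathcal F_k$, and its law is invariant under left multiplication by orthogonal matrices. Its last block is $UJ^{1/2}$. Consequently $U$ is uniform on $\mathrm{St}(s_k,q)$, and $U$, $J$, and $\mathcal F_k$ are independent. The matrix $T_k$ is a function of $J$. If $h_k\ne0$, (3.7) gives
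$$\mathcal E_{k-1}/\mathcal E_k=1-|u|^2+|T_ku|^2,$$
where $u$ is independent of $(T_k,\mathcal F_k)$ and is distributed as the first $s_k$ coordinates of a uniform unit vector in $\mathbb R^q$. In particular, $h_{k-1}\ne0$ almost surely.

The ratio is at least $(1-|u|^2)(1+|T_ku|^2)$, so
$$\frac{\mathcal E_k}{\mathcal E_{k-1}}\le\frac1{1+|T_ku|^2}+\frac{|u|^2}{1-|u|^2}.$$
The last term is a quotient of independent chi-square variables and has mean $s_k/(q-s_k-2)$.

For a fixed unit vector $v$, we have $\mathbb E(v^Tu)^2=1/q$ and $\mathbb E(v^Tu)^4\le3/q^2$. The Paley–Zygmund inequality gives $(v^Tu)^2\ge1/(4q)$ with probability at least $3/16$. Taking for $v$ a leading right singular vector of $T_k$, we find $|T_ku|^2\ge\alpha_k^2/4$ with probability at least $3/32$. The first term therefore has mean at most $1-\frac3{32}\cdot\frac{\alpha_k^2}5\le1-\alpha_k^2/60$. Conditioning successively on $\mathcal F_1,\mathcal F_2,\dots$ proves (4.2). ∎

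Levels of size one already give a superpolynomial gain.

THEOREM 4.2 (geometric spectrum). *There is an absolute constant $c>0$ with the following property. Let $q$ be sufficiently large, $p=3q$, $n\ge4q$, and $\delta\in(0,1)$. Then*
$$A(t)=\operatorname{diag}(t^p,t^{p-1},\dots,t,1,\dots,1)$$
*is $(q,e^{-c\sqrt q},\delta)$-amplifying for all sufficiently small $t$.*

*Proof.* This is a graded family with $s_0=2q$, $N=q$, and $s_k=1$, $D_k=1$ for $k\ge1$. At level $k$, (3.5) gives
$$\Theta=-\frac1{S_k},\qquad T_k=\frac1{(1-S_k)\sqrt{1+S_k}}.$$
By (4.1), $S_k$ is a quotient of independent $\chi^2_q$ and $\chi^2_{q+k}$ variables. For $k\le\sqrt q$, Chebyshev's inequality gives $|1-S_k|\le C/\sqrt q$ with probability at least $\frac12$, for an absolute constant $C$. For these $k$ we may take $\alpha_k$ to be a constant $\alpha>0$. For the others we take $\alpha_k=0$. Lemma 4.1 yields
$$\mathbb E\,\mathcal E_0^{-1}\le\Big(1-\frac{\alpha^2}{60}+\frac1{q-3}\Big)^{\lfloor\sqrt q\rfloor}\Big(1+\frac1{q-3}\Big)^q<e^{-3c\sqrt q}$$
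for a suitable $c>0$ and large $q$. By Lemma 3.3, the sequence in Lemma 4.1 is the only possible admissible sequence, so $\gamma^2\ge\mathcal E_0$. Markov's inequality and Proposition 3.4 finish the proof. ∎

## 5. Divergence of the GRQI.

### 5.1. Amplification in One Step.

In Theorem 4.2 only about $\sqrt q$ levels were used, namely those for which $S_k$ is close to $1$. We now design levels that contribute wherever they are placed.

THEOREM 5.1 (amplification). *For every $\eta\in(0,1)$ there are $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, $1\le q\le(1-\eta)p$, $n\ge p+q$, and*
$$\varepsilon=\exp\Big(-c\,\frac{q+p^{1/6}}{\log^3p}\Big).$$
*There is a graded family such that, for every $\delta\in(0,1)$, the matrix $A(t)$ is $(q,\varepsilon,\delta)$-amplifying for all sufficiently small $t$.*

Below, $c$ and $C$ denote positive constants that depend only on $\eta$ and may change from line to line. We need two constructions, one for large $q$ and one for small $q$.

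The first uses a resonance. If $S\approx\sigma I$, the matrix in (3.8) is singular near the points $\mu_j/(1+\sigma)$, which approximate the rescaled Ritz values of the level. We choose $D$ so that these points are again entries of $D$, apart from the smallest. This makes $I+\Theta$ nearly a random block bidiagonal matrix. We then use an exponentially localized approximate null vector, an idea familiar for scalar random bidiagonal matrices from Trefethen, Contedini, and Embree [15].

LEMMA 5.2. *There is an integer $r=r(\eta)$ such that the following holds for all large $q$. Let $L=\lceil\log q\rceil$ and $s=rL$. Consider a level $k$ of size $s$ with $d=m_k-q\in[\eta q/2,2q]$, and let*
$$\sigma=q/d,\qquad D_k=\operatorname{diag}\big((1+\sigma)I_r,(1+\sigma)^2I_r,\dots,(1+\sigma)^LI_r\big).\tag{5.1}$$
*Then $\mathbb P(\|T_k\|\ge c\sqrt q/s)\ge\frac12$.*

*Proof.* We omit the index $k$. Put $\kappa=2/\eta$, so that $\frac12\le\sigma\le\kappa$ and $|1-\sigma|\le\kappa$.

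*Step 1: Choice of $r$.* Let $\Gamma_0$ be a GOE matrix of order $r$, and let $g$ be an independent standard Gaussian vector. Diagonalizing $\Gamma_0$ and using the convexity of $x^{-1/4}$ gives
$$\mathbb E\,|\Gamma_0^{-1}g|^{-1/2}\le\mathbb E|g_1|^{-1/2}\;\mathbb E\|\Gamma_0^{-1}\|_F^{-1/2}.$$
Now $\|\Gamma_0^{-1}\|_F^2$ is the integral of $x^{-2}$ against the empirical spectral distribution of $\Gamma_0/\sqrt r$. Since $x^{-2}$ is not integrable for the semicircle law, (F4) shows that it tends to infinity in probability. Also, $\|\Gamma_0^{-1}\|_F^{-2}\le\|\Gamma_0\|_F^2/r^2$, and the latter has mean at most $2$. By uniform integrability, the right-hand side above tends to zero as $r\to\infty$. Fix $r$ such that
$$\mathbb E\big(\kappa/|\Gamma_0^{-1}g|\big)^{1/2}\le\tfrac14.\tag{5.2}$$

*Step 2: Gaussian approximation.* By (F3) and (F4), the matrices in (4.1) can be coupled with independent GOE matrices $\Gamma_1,\Gamma_2$ so that, with probability $1-o(1)$,
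$$W=qI+\sqrt q\,\Gamma_1,\qquad\widetilde W=dI+\sqrt d\,\Gamma_2,\qquad\|\Gamma_1\|,\|\Gamma_2\|\le3\sqrt s.$$
Put $\nu=(1/q+1/d)^{1/2}$, which is of order $q^{-1/2}$. The matrix $\Gamma=(\Gamma_1/\sqrt q-\Gamma_2/\sqrt d)/\nu$ is again GOE. Expanding (4.1) on this event gives
$$S=\sigma(I+\nu\Gamma'),\qquad\|\Gamma'-\Gamma\|\le C\nu s,\qquad\|\Gamma\|,\|\Gamma'\|\le C\sqrt s.\tag{5.3}$$

*Step 3: A growing sequence.* Partition $\Gamma$ into $r\times r$ blocks $\Gamma_{ab}$. For $1\le a<L$, set
$$H_a=\Gamma_{a+1,a+1}^{-1}\Gamma_{a+1,a},\qquad\beta_a=1+\|\Gamma_{a+1,a+1}^{-1}\|,\qquad b_a=\beta_a(1+\|H_a\|),$$
and let $b_L=1$. Fix a unit vector $w_1\in\mathbb R^r$, and put $w_{a+1}=H_aw_a$.

The ratios $|w_{a+1}|/|w_a|$ are independent copies of $|\Gamma_0^{-1}g|$. By (5.2),
$$\mathbb E\big(\kappa^{L-a}|w_a|/|w_L|\big)^{1/2}\le4^{-(L-a)}.$$
The mean eigenvalue density of $\Gamma_0$ is bounded, so $\mathbb E\beta_a^{1/2}\le C$. Since $b_a\le\beta_a^2(1+\|\Gamma_{a+1,a}\|)$, also $\mathbb Eb_a^{1/4}\le C$. Apply Markov's inequality and sum the resulting geometric series. For a large enough constant $C_1$, with probability at least $\frac34$,
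$$b_a\le C_12^{L-a},\qquad\kappa^{L-a}|w_a|\le C_14^{-(L-a)}|w_L|\qquad(1\le a\le L).\tag{5.4}$$
Finally, $\max_a\beta_a\le q^{1/4}$ except with probability at most $CLq^{-1/8}=o(1)$. For large $q$, this bound, (5.3), and (5.4) hold together with probability at least $\frac12$. We work on that event.

*Step 4: The columns of $\Theta$.* Let $E_a:\mathbb R^r\to\mathbb R^s$ be the inclusion of block $a$. For $v\in\mathbb R^r$, the vector $x=\Theta E_av$ solves
$$(\Delta_a-\sigma\nu\Gamma')x=E_av,\qquad\Delta_a=(1+\sigma)^{-a}D-(1+\sigma)I.$$
The diagonal matrix $\Delta_a$ equals $-\sigma$ on block $a$ and vanishes on block $a+1$. Outside block $a+1$, its diagonal entries have modulus at least $\sigma$. Put
$$x^0=\sigma^{-1}(E_{a+1}H_av-E_av),$$
omitting the first term when $a=L$. Then $\Delta_ax^0=E_av$, so
$$\Delta_a(x-x^0)=\sigma\nu\Gamma'x.\tag{5.5}$$

For $a<L$, write $x-x^0=E_{a+1}y_1+y_2$, where $y_2$ vanishes on block $a+1$. The rows of (5.5) outside that block give $|y_2|\le C\nu\sqrt s\,|x|$. The remaining rows give $E_{a+1}^T\Gamma'x=0$. Since $E_{a+1}^T\Gamma x^0=0$ by the definition of $H_a$,
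$$\Gamma_{a+1,a+1}y_1=E_{a+1}^T(\Gamma-\Gamma')x-E_{a+1}^T\Gamma y_2.$$
Hence $|x-x^0|\le C\beta_a\nu s|x|$. The coefficient of $|x|$ is at most $\frac12$ for large $q$, so $|x|\le2|x^0|$ and
$$|\Theta E_av-x^0|\le C\nu s\,b_a|v|.\tag{5.6}$$
For $a=L$ there is no vanishing block, and the estimate used for $y_2$ gives (5.6) directly.

*Step 5: An approximate null vector.* Let
$$v=\sum_{a=1}^L(1-\sigma)^{L-a}E_aw_a,$$
with the convention $0^0=1$. Then $|v|\ge|w_L|$. When we apply (5.6) to each term of $(I+\Theta)v$, the leading terms telescope to $-\sigma^{-1}(1-\sigma)^LE_1w_1$. By (5.4) and $4^{-L}\le1/q$,
$$|(I+\Theta)v|\le2\kappa^L|w_1|+C\nu s\sum_{a=1}^Lb_a\kappa^{L-a}|w_a|\le C(4^{-L}+\nu s)|w_L|\le\frac{Cs}{\sqrt q}|v|.$$
Thus $\|(I+\Theta)^{-1}\|\ge c\sqrt q/s$. By (5.3), the eigenvalues of $S$ and $J$ lie between two positive constants. So (3.5) gives $\|T\|\ge c\sqrt q/s-C$, which proves the lemma for large $q$. ∎

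The second construction is for small $q$. Gram matrices of large groups of columns are then nearly scalar, and we place two groups so that the terms of $h'$ in (3.4) nearly cancel.

LEMMA 5.3. *For large $p$ and $1\le q\le p^{1/6}$, there is a pattern for which $\gamma\ge\exp(cp^{1/6})$ with probability at least $1-\exp(-cp^{1/6})$.*

*Proof.* Let $C_0$ be a large absolute constant, to be fixed below, and set
$$\ell=\lceil C_0p^{5/6}\rceil,\qquad N=\lfloor p/(6\ell)\rfloor,\qquad s_k=3\ell\ \ (k\ge1),\qquad s_0=p-3\ell N\ge p/2.$$
At level $k$, take
$$\omega=\frac\ell{m_{k-1}},\qquad\vartheta=\frac{\omega(1-3\omega)}{(1-\omega)^2},\qquad D_k=\operatorname{diag}\big(I_\ell,(1+\vartheta)I_{2\ell}\big).$$
For large $p$ we have $C_0p^{-1/6}\le\omega\le\frac1{10}$. Put $\zeta=p^{1/12}/\sqrt\ell$, so that $\zeta/\omega^2\le C_0^{-5/2}$.

Apply (F1) with $x=p^{1/12}$ to each $[G_0,\dots,G_{k-1}]$ and to both groups of columns in each level. Except with probability $6N\exp(-p^{1/6}/2)$, each of these $3N$ Gram matrices equals its number of columns times $I+O(\zeta)$. The constants in $O(\cdot)$ are absolute.

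Fix a level, and change coordinates so that $M=I$. This preserves $\mathcal E_{k-1}$ and $\mathcal E_k$. In the notation of Lemma 3.2,
$$W_1=\omega(I+O(\zeta)),\qquad W_2=2\omega(I+O(\zeta)).$$
With $\chi=(W_2x_1+W_1x_2)/\vartheta$, equations (3.4) give
$$x_1=\chi-W_1h,\qquad x_2=-(1+\vartheta)\chi-W_2h,\qquad h'=(I-W_1-W_2)h-\vartheta\chi.$$
Substituting the first two into the definition of $\chi$ yields
$$[W_2-(1+\vartheta)W_1-\vartheta I]\,\chi=(W_1W_2+W_2W_1)h.$$
Our choice of $\vartheta$ gives $\omega-\vartheta(1+\omega)=4\omega^3/(1-\omega)^2$. The bracket is therefore this number times $I+O(\zeta/\omega^2)$, while the right-hand side is $4\omega^2(I+O(\zeta))h$. For large $C_0$, it follows that
$$\vartheta\chi=(1-3\omega)\big(I+O(\zeta/\omega^2)\big)h,\qquad|h'|=O(C_0^{-5/2})\,|h|.$$
Fix $C_0$ so large that $h'^T(I+W_1+W_2)h'\le|h|^2/4$. Every admissible sequence then satisfies $\mathcal E_k\le\mathcal E_{k-1}/4$ at every level. Hence $\gamma\ge2^N$, and $N$ is of order $p^{1/6}$. ∎

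*Proof of Theorem 5.1.* If $q\le p^{1/6}$, apply Lemma 5.3 and Proposition 3.4. Suppose from now on that $q>p^{1/6}$.

Put $p'=p$ if $p\le3q$, and $p'=2q$ otherwise. In both cases $(1+\eta)q\le p'\le3q$. With $s$ as in Lemma 5.2, set
$$N'=\lfloor\eta q/(2s)\rfloor,\qquad s_0=p'-N's,\qquad s_1=\dots=s_{N'}=s.$$
Then $m_k-q\in[\eta q/2,2q]$ for $0\le k\le N'$, and we choose $D_k$ by (5.1) for $1\le k\le N'$.

If $p'=p$, take $N=N'$, so that $\mathcal E_{N'}=1$. Otherwise add one level $N=N'+1$ of size $p-2q>q$, with $D_N=I$. For this level, put $M=M_{N'}$ and $W_1=G_NG_N^T$. Lemma 3.2 gives
$$h_N=M^{-1}(M-W_1)h_{N'}.$$
Since $M-W_1$ is almost surely invertible, this determines $h_{N'}$ as a nonzero function of $M_{N'}$ and $G_N$. It also gives
$$1=\mathcal E_N\le(1+\|M^{-1}\|\,\|W_1\|)^3\,\mathcal E_{N'}.$$
By (F1) with $x=\sqrt q/5$, we have $\|M^{-1}\|\le25/q$ and $\|W_1\|\le5p$, except with probability $4e^{-q/50}$. So in either case, outside an event of that probability,
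$$\mathcal E_{N'}\ge(126p)^{-3}.\tag{5.7}$$

By Lemma 3.3, the remaining vectors of any admissible sequence are given by (3.6). Lemmas 4.1 and 5.2 yield, for large $q$,
$$\mathbb E\,\frac{\mathcal E_{N'}}{\mathcal E_0}\le\Big(1-\frac c{s^2}+\frac{2s}q\Big)^{N'}\le\exp\Big(-\frac{cq}{\log^3q}\Big).$$
Since $q>p^{1/6}$, we have $\log p=o(q/\log^3q)$. Markov's inequality and (5.7) therefore give, after decreasing $c$,
$$\mathbb P\big(\gamma>e^{cq/\log^3q}\big)>1-e^{-cq/\log^3q}.$$
Finally, $q/\log^3q\ge(q+p^{1/6})/(2\log^3p)$. Proposition 3.4 completes the proof. ∎

### 5.2. Volume of the Basin of Attraction.

For $0<R\le\infty$, let $\mathcal B_R=\{\mathcal X:\tau(\mathcal X)<R\}$. Volumes refer to the rotation-invariant measure on the Grassmann manifold.

THEOREM 5.4 (failure from most nearby starts). *For every $\eta\in(0,\frac12)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $(\frac12+\eta)n\le p<n$, and*
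$$\varrho=\exp\Big(-c\,\frac{n-p+n^{1/6}}{\log^3n}\Big).$$
*There is a graded family such that, for all sufficiently small $t$ and every $R\ge\varrho$, all starts in $\mathcal B_R$ outside a set of relative volume at most $\varrho$ satisfy the following:*

(i) *The first GRQI step for $A(t)$ is defined, and $\tau(\mathcal X_+)\ge1/\varrho$.*

(ii) *Every later iterate, as long as it is defined, has $\tau\ge3$. In particular, the iteration does not converge to $\mathcal V$.*

*For large $n$ divisible by $4$ and $p=3n/4$, the same conclusions hold for $A(t)=\operatorname{diag}(t^p,\dots,t,1,\dots,1)$ with $\varrho=e^{-c\sqrt n}$ and an absolute constant $c>0$.*

*Proof.* Let $q=n-p$, so that $q\le(1-\eta)p$. Take the family and the number $\varepsilon$ from Theorem 5.1, or from Theorem 4.2 for the last assertion. Increasing $\varrho$ weakens the conclusions, so it suffices to prove them for $\varrho=\varepsilon^{1/7}$. We may assume $\varrho\le\frac1{12}$. Besides the null set of Lemma 2.1, we discard three subsets of $\mathcal B_R$.

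First, discard the $K$ with a singular value outside $[\delta,1/\delta]$. The volume of all such subspaces tends to zero with $\delta$. Fix $\delta$ so that it is at most $\frac\varrho3\operatorname{vol}\mathcal B_\varrho$, and then take $t$ so small that $A(t)$ is $(q,\varepsilon,\delta)$-amplifying. These choices do not depend on $R$.

Second, discard $\mathcal B_{\varrho^2}$. The volume has density proportional to $\det(I+KK^T)^{-n/2}$ in the coordinate $K$. Scaling $K$ by $\varrho$ and using $n\le2p$ gives
$$\frac{\operatorname{vol}\mathcal B_{\varrho^2}}{\operatorname{vol}\mathcal B_\varrho}\le\varrho^{pq}(1+\varrho^2)^{nq/2}\le(2\varrho)^{pq}\le\frac\varrho3.$$

Third, discard the remaining $K$ that violate (2.2). The uniform distribution on $\mathcal B_R$ is invariant under $K\mapsto KO$ for orthogonal $O$. It can thus be realized as $K=P\Sigma Q^T$ with $Q$ uniform on $\mathrm{St}(q,p)$. So this set has relative volume at most $\varepsilon\le\varrho/3$.

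For every remaining start, $\tau(\mathcal X_+)\ge\varepsilon^{-1}\varrho^6=1/\varrho\ge3$. This proves (i), and (ii) follows from Lemma 2.2. ∎

REMARK 5.5. *Each $A(t)$ still has a ball of cubic convergence about $\mathcal V$, by [1, Theorem 5.1]. Theorem 5.4 shows that its radius is below $\varrho$, and that tolerating the failure of almost all starts does not raise the radius above $\varrho$.*

## 6. Comparison with Earlier Results and Other Methods.

The local analyses in [14, 1, 3] fix the matrix and let the error tend to zero. For the matrices (2.1), the estimate [1, (5.19)] gives
$$\|K_+\|\le\tfrac{11}9\sqrt p\,\|K\|^3+O(\|K\|^5).$$
The leading coefficient does not involve the internal gaps. Theorem 5.1 shows that no bound with a polynomial coefficient can hold uniformly in those gaps, even for a fixed positive fraction of random starts.

The closest earlier results known to us are [1, Example 5.5] and the comparison of basins of attraction in [2]. They show that small internal gaps can bring bad starts close to the target. They do not show that such starts fill most of a small ball, and we know of no earlier superpolynomial lower bound for a random start. Randomization can remove other failures of subspace methods, as in Shao's stabilization of Rayleigh–Ritz extraction [13]. Here, choosing the start uniformly in a ball of radius $R\ge\varrho$ is of almost no help.

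The examples are easy eigenvalue problems. If the matrix shift $X^TAX$ in (1.1) is replaced by $0$, the step becomes $K\mapsto K\Lambda$ and converges to $\mathcal V$ for every $K$. The failure is caused by the Ritz shifts.

The examples also separate the GRQI from the Grassmann–Newton method [8]. In the form given in [1, section 7], the Newton iterate is the column space of $X+X_\perp H$, where $X_\perp$ is an orthonormal basis of $\mathcal X^\perp$ and
$$(X_\perp^TAX_\perp)H-H(X^TAX)=-X_\perp^TAX.$$
Take $\Lambda=0$ and $\|K\|\le\frac12$. The two coefficient matrices have spectra in $[\frac45,1]$ and $[0,\frac15]$, so $H$ is unique. The equation decouples in the singular vectors of $K$, and each canonical angle is mapped by $\tan\theta\mapsto-\tan^3\theta$. Thus $K_+=-KK^TK$.

For small $\Lambda$, the Newton map is smooth in $(\Lambda,K)$ near this compact ball and fixes $K=0$. Hence
$$\|K_++KK^TK\|\le C_n\|\Lambda\|\,\|K\|$$
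for some constant $C_n$. For small $t$, this gives $\|K_+\|\le\frac12\|K\|$. So, on the same matrices, Newton's method converges to $\mathcal V$ from every start in $\mathcal B_{1/2}$, while the GRQI fails from all but a fraction $\varrho$ of the much smaller ball $\mathcal B_\varrho$.

## 7. Conclusion.

The local convergence theorem for the GRQI cannot be extended to a general guarantee for typical starts of polynomially small error that is independent of the internal gaps. When $p/n$ stays in a compact subinterval of $(\frac12,1)$, a randomly oriented start may need at least of order $n/\log^3n$ correct digits, although the target is essentially perfectly conditioned.

The results hold in exact arithmetic, and the compactness argument in Proposition 3.4 gives no explicit threshold for the grading parameter $t$. We do not claim that the exponents are optimal. The constructions also need the error to have rank below $p$, so they make no assertion about errors of full rank when $p\le n/2$.
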